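# Switching to SAM at the Edge of Stability: Uniform Capture and a Square-Root Onset Law

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic, sharpness-aware minimization (SAM) with step size $\eta$ and radius $\rho$ has a two-cycle of amplitude $(2-\delta)\rho/\delta$, where $\delta=2-\eta\lambda_{\max}$. Recent work uses this cycle to describe a late switch from gradient descent (GD) to SAM. Its attraction theorem freezes the curvature, assumes entry into a basin, and degenerates at the edge of stability $\delta=0$.

We prove a capture and tracking theorem for nonlinear valleys in which the sharpness has nonzero gradient. Its constants are uniform through the edge, and the switch may occur on either side of it. The iterates converge to the moving two-cycle and follow a singular sharpness flow for $\Theta(\rho^{-2})$ steps. The transient obeys the parameter-free system

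$$A'=1-DA,\qquad D'=A^2.$$

After a switch at the edge, the amplitude peaks at order $\sqrt\rho$ and the loss at order $\rho$. The two-cycle becomes accurate once $\delta\gg\sqrt\rho$, and this threshold is sharp. Almost every GD trajectory started near the edge satisfies our hypotheses at all sufficiently late switching times.

## 1 Introduction

SAM (Foret et al., 2021) descends along a gradient computed at distance $\rho$ from the current point. Near a minimum it oscillates along the leading Hessian eigenvector, and the oscillation moves it toward lower curvature (Bartlett et al., 2023; Wen et al., 2023). Much of its benefit survives when it is turned on only late in training (Zhou et al., 2025). By then GD is often at the edge of stability, $\eta\lambda_{\max}\approx2$ (Cohen et al., 2021).

Anonymous (2026) studies this switch. Theorem 3 of that paper proves convergence to the principal two-cycle, or *shell*, for a frozen quadratic with $0<\delta<1$, under a basin condition and a rate-separation condition. The paper leaves open capture into the basin and tracking under evolving curvature. It also observes that the shell radius and the relaxation time diverge as $\delta\downarrow0$. The frozen theory therefore gives no prediction at the edge itself.

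Near the edge, the curvature and the amplitude change on the same time scale. SAM adds $2\rho$ to the amplitude at each step, while the oscillation raises $\delta$ at a rate proportional to the squared amplitude. The two effects balance after about $\rho^{-1/2}$ steps, when both quantities have order $\sqrt\rho$. We analyze this coupled motion for the exact SAM iteration.

**Contributions.** First, we prove capture and tracking with evolving eigenvalues, rotating eigenvectors and a nonlinear remainder, uniformly through $\delta=0$ and without rate separation (Theorem 1). Second, we identify the onset profile, with an error bound valid along the whole trajectory (Theorem 2). The profile determines the leading constant of the loss spike and shows that the edge error terms of Theorem 1 are sharp (Corollary 1). Third, we show that GD supplies the required switching states (Theorem 3).

## 2 Related Work

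**SAM near minima.** Bartlett et al. (2023) prove convergence to the two-cycle on quadratics with $\eta\lambda_1<1/2$. They also compute the one-step drift of a nonquadratic loss from a point on that cycle, which gives the vector field in (3) below. Wen et al. (2023) prove that SAM tracks the Riemannian gradient flow of $\lambda_1$ when $\eta$ and $\rho$ are both small. Long & Bartlett (2024) derive a stability threshold for SAM from a quadratic model. These results do not control nonlinear trajectories as $\eta\lambda_1\to2$. Our closest antecedent is Anonymous (2026), from which we take the modal multipliers and the idea of projective contraction below the shell.

**GD at the edge.** The feedback between oscillation and sharpness is the self-stabilization mechanism of Damian et al. (2023). Without its constant term, our planar system is their model with no progressive sharpening, and the energy in Lemma 5 is its conserved quantity. Berthier (2026) gives a perturbative treatment of that mechanism. MacDonald et al. (2025) and MacDonald & Vidal (2026) derive normal forms for GD near flat minima. Gan (2026) treats edge points with nonzero sharpness gradient and positive first Lyapunov coefficient. Like the last three works, we use the standard flip normal form (Kuznetsov, 1998). Our problem differs through the forcing term of SAM, which persists as the iterate approaches the valley floor. We need no condition on the Lyapunov coefficient.

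## 3 Setup

Fix $\eta>0$. From the switching time $t=0$ onward,

$$w_{t+1}=w_t-\eta\nabla L\Big(w_t+\rho\frac{\nabla L(w_t)}{\|\nabla L(w_t)\|}\Big).$$

**Valley model.** Let $L\in C^4(\mathbb R^d)$, and let $\Gamma$ be an embedded $C^3$ submanifold on which $L$ and $\nabla L$ vanish. Assume that $H(x)=\nabla^2L(x)$ is positive definite on the normal space at each $x\in\Gamma$. Write $\lambda_1(x)$ for its largest eigenvalue and set

$$\delta(x)=2-\eta\lambda_1(x),\qquad b(x)=\|\nabla\delta(x)\|/\sqrt2 .$$

Gradients of $\delta$ and $\lambda_1$ are taken along $\Gamma$. We work on a compact set $\Gamma_1\subset\Gamma$ on which

$$\lambda_1\text{ is simple},\qquad \delta\le1,\qquad b>0,$$

and we fix a compact subset $\Gamma_0$ of its relative interior.

The sharp valley of Anonymous (2026) corresponds to an affine $\Gamma$, and $\delta=1$ is that paper's flat-side boundary. The condition $b>0$ cannot be dropped: on a quadratic with $\delta=0$, an aligned amplitude grows by $2\rho$ at every step.

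**Coordinates.** Near $\Gamma_1$, write $w=x+y$, where $x$ is the nearest point of $\Gamma$. If $y$ has nonzero principal projection, let $v$ be the unit leading eigenvector of $H(x)$ with $\alpha:=\langle y,v\rangle>0$. Put

$$z=y-\alpha v,\qquad r=\frac{\|z\|}{\alpha},\qquad \tau=\frac{\eta\rho\lambda_1^2}{\|Hy\|}.$$

A subscript $t$ denotes evaluation at $w_t$. With $a_-=\max(-a,0)$, the scales of the switch are

$$\varepsilon=\sqrt\rho+\|y_0\|+(\delta_0)_-,\qquad E=\sqrt\rho+\|y_0\|+|\delta_0|,\qquad \Lambda=1+\log\frac{E^2}{\rho}.$$

**Admissible switches.** Fix any $K\ge1$. For a small constant $\varepsilon_0>0$, call $(w_0,\rho)$ *admissible* if

$$x_0\in\Gamma_0,\qquad \alpha_0>0,\qquad r_0\le K,\qquad \varepsilon\le\varepsilon_0,\qquad \tau_0\ge\delta_0-\varepsilon_0. \tag{1}$$

The last condition is automatic when $\delta_0\le\varepsilon_0$. Near the edge, no relation among $\rho$, $\|y_0\|$ and $\delta_0$ is imposed. The basin of Anonymous (2026) implies $\tau_0\ge\delta_0$ and $r_0\le\sqrt2\lambda_1/\lambda_2$. Its states therefore satisfy (1), for a suitable $K$, whenever $x_0\in\Gamma_0$ and $\varepsilon\le\varepsilon_0$.

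Let $T$ be the first time at which $x_t\notin\Gamma_1$. All constants, including $\varepsilon_0$ and those in $O(\cdot)$ and $\asymp$, depend only on $L,\eta,\Gamma_0,\Gamma_1,K$.

## 4 The Moving Shell Attracts Uniformly Through the Edge

For $\delta_t>0$, the instantaneous shell radius is

$$R_t=\frac{(2-\delta_t)\rho}{\delta_t}. \tag{2}$$

The slow motion will be compared with

$$X'=-\frac{2\eta\,\nabla\lambda_1(X)}{(2-\eta\lambda_1(X))^2},\qquad X(0)=x_0. \tag{3}$$

This equation is singular at the edge, so we define its solution by a change of clock. Let $\gamma'=\frac12\nabla\delta(\gamma)$ with $\gamma(0)=x_0$, and set

$$\Theta(S)=\frac14\int_0^S\delta(\gamma(s))^2\,ds,\qquad X(\Theta(S))=\gamma(S).$$

Since $\delta\circ\gamma$ is strictly increasing, so is $\Theta$.

**Theorem 1 (Uniform capture and tracking).** *There are $\varepsilon_0,c,C>0$ and $q\in(0,1)$ such that, for every admissible switch with $\rho>0$, SAM is well defined up to time $T$, we have $T\asymp\rho^{-2}$, and the following hold.*

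*(a) Alternation, alignment and peak. For $t<T$,*

$$\|v_{t+1}+v_t\|\le C\varepsilon^2,\qquad r_t\le Kq^t+C\alpha_t .$$

*Moreover,*

$$\max_{t<T}\|y_t\|\asymp\|y_0\|+(\delta_0)_-+\frac\rho E. \tag{4}$$

*(b) Capture. There is a time $t_1<T$ with $t_1\le C\Lambda/E$ such that, for $t_1\le t<T$,*

$$\delta_t\asymp E+(\rho^2t)^{1/3} \tag{5}$$

*and*

$$\frac{\|y_t-R_tv_t\|}{R_t}\le C\Psi_t,\qquad \Psi_t:=e^{-cE(t-t_1)}+\frac{\rho^2}{\delta_t^4}+\frac{\rho}{\delta_t}. \tag{6}$$

*(c) Drift. For every $t<T$ such that $X$ stays in $\Gamma_1$ on $[0,\rho^2t]$,*

$$\|x_t-X(\rho^2t)\|\le C\varepsilon. \tag{7}$$

For fixed $\delta_0>0$, the relative shell error is $O(\rho)$ after $O(\log(1/\rho))$ steps. For a small incoming residual and $\delta_0\ge0$, the divergent frozen amplitude $\rho/\delta_0$ is replaced by $\rho/(\delta_0+\sqrt\rho)$. The capture time $t_1$ is always $O(\rho^{-1/2})$. The theorem also covers $\delta_0\le0$, where the frozen model has no principal two-cycle.

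Appendix A reduces SAM to a planar recursion, and Appendix B proves the theorem.

## 5 A Parameter-Free Equation Governs the Onset

We next describe the trajectory before (6) becomes small. In this section $b=b(x_0)$ and $h=\sqrt{2b\rho}$.

**Theorem 2 (Onset profile).** *Consider an admissible switch with $\rho>0$ and $|\delta_0|\le\varepsilon_0$. Let $(A,D)$ solve*

$$A'=1-DA,\qquad D'=A^2, \tag{8}$$

*with $A(0)=b\alpha_0/h$ and $D(0)=\delta_0/h$. Then, for all $t<T$,*

$$|\delta_t-hD(ht)|+|b\alpha_t-hA(ht)|\le C(\Lambda^2E^2+\delta_t^2). \tag{9}$$

If $\delta_0$ and $\|y_0\|$ are $O(\sqrt\rho)$, the right side is $O(\rho)$ on bounded intervals of the rescaled time $ht$, while the profile has size $\sqrt\rho$. The rest of the spectrum, the rotation of the eigenvectors and the curvature of $\Gamma$ affect only the error.

**Corollary 1 (Square-root law and sharpness).** *Fix $\beta\ge0$. Consider admissible switches with $\rho\to0$, $\|y_0\|\le\rho$ and $\delta_0=\beta h$. Let $(A,D)$ solve (8) from $(0,\beta)$, and let $A_*=\max A$. With constants that may depend on $\beta$, the following hold.*

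*(i) The loss spike satisfies*

$$\max_{t<T}L(w_t)=\frac{2A_*^2}{\eta b}\,\rho+O(\rho^{3/2}).$$

*Here $a/2\le A_*\le a$, where $a>0$ solves $\beta a+a^4/3=1$.*

*(ii) For fixed $s>0$ and $t=\lfloor s/h\rfloor$, we have $\alpha_t/R_t\to A(s)D(s)$. As $s\to\infty$, $AD-1\sim D^{-4}$.*

*(iii) For $\rho^{-1/2}\ll t\ll\rho^{-2}$, we have $\delta_t\sim(12b^2\rho^2t)^{1/3}$.*

*(iv) If $\beta=0$ and $t=\lfloor1/h\rfloor$, then $\|x_t-X(\rho^2t)\|\ge c\sqrt\rho$.*

The first SAM step produces a loss of order $\rho^2$, so by (i) the eventual spike is larger by a factor of order $1/\rho$. Since $D^{-4}$ is the limit of $4b^2\rho^2/\delta_t^4$, part (ii) shows that the middle term of (6) is attained. Part (iv) shows that the order $\sqrt\rho$ in (7) is attained. The proofs are in Appendix C.

## 6 Gradient Descent Supplies the Switching State

Near the edge, the only restrictive part of (1) is the cone condition. GD enforces it, because its principal multiplier is close to $-1$ while the other normal modes contract.

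**Theorem 3 (Automatic admissibility).** *Let $x_*$ lie in the relative interior of $\Gamma_0$, with $\delta(x_*)=0$. There are a neighborhood $U\subset\mathbb R^d$ of $x_*$ and a Lebesgue-null set $Z$ with the following property. If GD starts in $U\setminus Z$, then all sufficiently late iterates satisfy $|\delta|\le\varepsilon_0$ and are admissible for every $\rho\in(0,\varepsilon_0^2/4]$.*

The sets $U$ and $Z$ and the waiting time do not depend on $\rho$. Theorems 1 and 2 therefore apply to the complete GD-then-SAM procedure, with no assumption of basin entry. Appendix D contains the proof.

## 7 Discussion and Limitations

Anonymous (2026) reports phase alternation in neural networks without quantitative shell tracking. Our results show that this combination already occurs in smooth deterministic valleys: alternation starts at the first step, whereas shell accuracy requires $\delta_t\gg\sqrt\rho$. We have not run experiments and do not claim that this effect explains those measurements.

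The analysis is local, and $\varepsilon_0$ depends on the spectrum and on a lower bound for $b$. It assumes full gradients, a simple leading eigenvalue and a level valley floor, so it does not model progressive sharpening. Theorem 2 resolves the transient only when $\Lambda^2E$ is small. Theorem 1 has no such restriction.

## 8 Conclusion

When the sharpness varies along the valley, the oscillation lowers it fast enough to remove the divergence of the frozen shell. A switch at the edge produces a transient of amplitude $\sqrt\rho$ and duration $\rho^{-1/2}$, described by (8). SAM then follows the moving shell and leaves the edge by a cube-root law.

## A Reduction to a Planar Recursion

In this appendix $\rho\ge0$, and $\rho=0$ means GD. We take $x\in\Gamma_1$ and $y\ne0$, and assume that $n:=\|y\|+\rho$ is below a small constant. A superscript $+$ denotes the next iterate.

### A.1 One Step

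Let $P$ be the tangent projection at $x$, and put

$$B=\nabla^3L(x),\qquad e=\frac{Hy}{\|Hy\|},\qquad F(y)=y-\eta H(y+\rho e).$$

Differentiating the simple eigenvalue along $\Gamma$ gives $PB[v,v]=\nabla\lambda_1$.

**Lemma 1 (One-step expansion).** *The gradient at $x+y$ is nonzero, and*

$$x^+=x-\tfrac\eta2PB[y+\rho e,y+\rho e]+O(n^3),$$

$$y^+=F(y)-\tfrac\eta2(I-P)B[y,y]+O(\rho n+n^3).$$

*Proof.* We have $\nabla L(x+y)=Hy+O(\|y\|^2)$ and $\|Hy\|\asymp\|y\|$. So the gradient is nonzero, and its direction is $e+e'$ with $e'=O(\|y\|)$. The gradient at the perturbed point is

$$H(y+\rho e)+\rho He'+\tfrac12B[y+\rho e,y+\rho e]+O(n^3).$$

The first two terms are normal, since $H$ annihilates the tangent space. Hence $w^+=x+y'+\xi$, where $y'$ is normal and has the expansion claimed for $y^+$, and $\xi=O(n^2)$ is tangent and has the expansion claimed for $x^+-x$.

The nearest-point projection $\pi$ is $C^2$, with $\pi(x+y')=x$ and $D\pi(x+y')=P+O(n)$. Thus $x^+=x+\xi+O(n^3)$ and $y^+=y'+O(n^3)$. □

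### A.2 An Invariant Region

Choose $\theta\in(0,1/8]$ so that every nonprincipal normal eigenvalue satisfies $p_i:=\lambda_i/\lambda_1\in[4\theta,1-4\theta]$ on $\Gamma_1$. Put $q=1-3\theta$ and $N=\|Hy\|/\lambda_1$. Then $\alpha\le N\le\|y\|$ and $\tau=(2-\delta)\rho/N$. Consider the conditions

$$\alpha>0,\qquad r\le K,\qquad(\delta-\theta+N)N\le(2-\delta)\rho. \tag{10}$$

Admissible states satisfy them when $\varepsilon_0\le\theta/2$.

**Lemma 2 (Invariance and alignment).** *If (10) holds, it holds at the next iterate. Moreover,*

$$v^+=-v+O(n^2),\qquad \alpha^+\asymp n,\qquad\alpha^+\ge(1-2\theta)\alpha,\qquad r^+\le qr+Cn .$$

*Proof.* The map $F$ multiplies the principal coordinate by $-\mu$ and the other normal coordinates by $\mu_i$, where

$$\mu=1-\delta+\tau,\qquad\mu_i=1-(2-\delta)p_i-\tau p_i^2 .$$

By (10), $\mu\ge1-\theta$. Since $\delta\le1$, we also have $\mu\alpha\ge\tau\alpha\ge\rho/\sqrt{1+K^2}$. Therefore $\mu\alpha\asymp n$. Next,

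$$-p_i\mu\le1-p_i(1+\mu)\le\mu_i\le1-p_i\le q(1-\theta),$$

so $|\mu_i|\le q\mu$. Lemma 1 gives $x^+=x+O(n^2)$ and $y^+=F(y)+O(n^2)$. Consequently $v^+=-v+O(n^2)$, $\delta^+=\delta+O(n^2)$, and

$$\alpha^+=\mu\alpha(1+O(n)),\qquad\|z^+\|\le q\mu\|z\|+Cn^2,\qquad N^+\le\mu N+Cn^2 .$$

This proves the displayed claims, and also $r^+\le K$.

It remains to show that $G:=(\delta^+-\theta+N^+)N^+$ is at most $(2-\delta^+)\rho$. We may assume $G>0$, which forces $\delta>\theta/2$.

If $\mu\le1-\theta/4$, then $n\asymp\mu\alpha\le N$. Hence $N^+\le(1-\theta/8)N$ and $\delta^++N^+\le\delta+N$. By (10), $G\le(1-\theta/8)(2-\delta)\rho$.

If $\mu>1-\theta/4$, then $\tau>\theta/4$, so $n\le C\rho$. Using $\mu N=(1-\delta)N+(2-\delta)\rho$, together with $1-\delta\ge0$ and (10), we obtain

$$G\le(\delta-\theta)\mu N+C\rho^2\le(1-\theta)(2-\delta)\rho+C\rho^2 .$$

In both cases $G\le(2-\delta^+)\rho$ for small $n$. □

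Along a trajectory to which Lemma 2 applies, $n_j\le C\alpha_{j+1}\le C(1-2\theta)^{-(t-1-j)}\alpha_t$ for $j<t$. Since $q<1-2\theta$,

$$r_t\le Kq^t+C\sum_{j<t}q^{t-1-j}n_j\le Kq^t+C\alpha_t. \tag{11}$$

### A.3 The Corrected Amplitude

At amplitude $\sqrt\rho$, the quadratic term of Lemma 1 is as large as the SAM forcing. Its effect on $\alpha$ alternates in sign, so it can be removed. Define

$$k=-\tfrac\eta2B[v,v,v],\qquad u=\alpha+\rho-\tfrac12k\alpha^2\asymp n,\qquad\omega_t=u_t+q^t .$$

**Lemma 3 (Reduced recursion).** *Along such a trajectory,*

$$u_{t+1}=(1-\delta_t)u_t+2\rho+O\big(|\delta_t|u_t^2+\omega_t(u_t^2+\rho)\big), \tag{12}$$

$$x_{t+1}=x_t+\tfrac12u_t^2\nabla\delta(x_t)+O(\omega_tu_t^2), \tag{13}$$

$$\delta_{t+1}=\delta_t+\big(b_t^2+O(\omega_t)\big)u_t^2. \tag{14}$$

*Proof.* By (11), $r+n\le C\omega$. Since $e=v+O(r)$, we have $y+\rho e=uv+O(\omega u)$. Lemma 1 gives (13), and Taylor expansion of the $C^2$ function $\delta$ gives (14).

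Next, $\alpha^+=-\langle y^+,v\rangle+O(n^3)$ and $\alpha/N=1+O(r)$. Hence

$$\alpha^++\rho=(1-\delta)(\alpha+\rho)+2\rho-k\alpha^2+O(\omega(u^2+\rho)).$$

Also $k^+=-k+O(u^2)$ and $(\alpha^+)^2=\alpha^2+O(|\delta|u^2+\rho u+u^3)$. Adding $-\frac12k^+(\alpha^+)^2$ to both sides therefore replaces $-k\alpha^2$ by $-\frac12(1-\delta)k\alpha^2$, up to the error in (12). □

## B Capture and Tracking

We will repeatedly use

$$\sqrt\rho\le\varepsilon\le E\le2,\qquad 1\le\Lambda\le E^2/\rho.$$

Put $S_t=\sum_{j<t}u_j^2$. By (13), $\|x_t-x_0\|\le CS_t$. Thus the trajectory cannot leave $\Gamma_1$ while $S_t=O(\varepsilon)$.

Let $\kappa>0$ be small, and choose $t_0$ with $q^{t_0}\le\kappa/2$. In Lemmas 4–6 the constants do not depend on $\kappa$. We choose $\kappa$ small relative to them, and then $\varepsilon_0$ small relative to $\kappa$. There, $o(\cdot)$ refers to $\varepsilon_0\to0$ with $\kappa$ fixed.

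### B.1 Amplitude Bound

**Lemma 4.** *Let (1) hold with $\rho\ge0$. For $t\le t_0$,*

$$u_t\le2\varepsilon,\qquad u_t=u_0+o(E),\qquad\delta_t=\delta_0+o(\varepsilon),\qquad S_t=o(\varepsilon).$$

*There is a constant $C_1$ with $u_t\le C_1\varepsilon$ for all $t\le T$. For $t_0\le t<T$,*

$$\delta_{t+1}-\delta_t\asymp u_t^2,\qquad|u_{t+1}-(1-\delta_t)u_t-2\rho|\le C\kappa(|\delta_t|u_t+u_t^2+\rho). \tag{15}$$

*Proof.* We argue by induction on $t$. The inductive amplitude bound makes Appendix A applicable.

During the first $t_0$ steps, Lemma 3 gives $u_{t+1}\le u_t+C\varepsilon^2$, $|u_{t+1}-u_t|\le C\varepsilon E$ and $|\delta_{t+1}-\delta_t|\le C\varepsilon^2$. This proves the first claims. For $t\ge t_0$, the inductive bound gives $\omega_t\le\kappa$, and hence (15). In particular, $\delta_t$ increases from time $t_0$ onward.

Suppose $t\ge t_0$ and $\delta_t\le\varepsilon$, so that $|\delta_t|\le2\varepsilon$. If $u_t\le2\varepsilon$, then $u_{t+1}\le3\varepsilon$. If $u_t>2\varepsilon$, then

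$$u_{t+1}-u_t\le Cu_t^2\le C'(\delta_{t+1}-\delta_t).$$

The total increase of $\delta$ over all steps with $\delta_t\le\varepsilon$ is at most $4\varepsilon$. Therefore $u_{t+1}\le(3+4C')\varepsilon$. Take $C_1=\max(6,3+4C')$.

If instead $\delta_t>\varepsilon$, then $u_t\le C_1\delta_t$, and (15) gives

$$u_{t+1}\le(1-\delta_t/2)u_t+3\rho. \tag{16}$$

The right side is at most $(1-\varepsilon/2)C_1\varepsilon+3\varepsilon^2\le C_1\varepsilon$. □

### B.2 Passage Through the Edge

For the rest of Appendices B and C, $\rho>0$.

**Lemma 5.** *There are a constant $c_1>0$ and a time $t_*\in[t_0,t_0+C\Lambda/E]$ with $\delta_{t_*}\ge c_1E$ and $S_{t_*}\le C\varepsilon$. If $(\delta_0)_-\ge E/3$, then $u_t\ge cE$ for some $t<t_*$.*

*Proof.* For $c_1\le1/4$ to be chosen, let $t_*$ be the first $t\ge t_0$ with $\delta_t\ge c_1E$. If $\delta_0\ge E/2$, then $t_*=t_0$ and we are done.

Otherwise $E\le2\varepsilon$. For $t\le t_*$, (15) gives $S_t\le CE$. Hence $t<T$, $b_t=b_0+O(E)$ and $|\delta_t|+u_t\le CE$.

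Let $W_t=\delta_t^2+b_0^2u_t^2$. For $t_0\le t<t_*$, (14) and (15) give

$$\begin{aligned}W_{t+1}-W_t&\ge2\delta_t(\delta_{t+1}-\delta_t)+2b_0^2u_t(u_{t+1}-u_t)\\&\ge2b_0^2\rho u_t-C\kappa Eu_t^2,\end{aligned}$$

because the terms $\pm2b_0^2\delta_tu_t^2$ cancel. Summing,

$$W_t\ge W_{t_0}+2b_0^2\rho\sum_{j=t_0}^{t-1}u_j-C\kappa E^2. \tag{17}$$

Also $u_{t+1}\ge(1-CE)u_t+\rho$, so $u_t\ge c\rho/E$ once $t\ge t_0+1/E$. For $t_0+3/E\le t\le t_*$ we obtain

$$W_t\ge c\big(\delta_0^2+\|y_0\|^2+\rho^2/E^2\big)-C\kappa E^2\ge c_2E^2,$$

since one of $|\delta_0|,\|y_0\|,\sqrt\rho$ is at least $E/3$. The constant $c_2$ does not depend on $c_1$. Fix $c_1\le1/4$ with $c_1^2\le c_2/2$.

We now count the times in $[t_0,t_*)$. Those with $\delta_t<-c_1E$ form an initial segment, on which (15) gives

$$u_{t+1}\ge(1+c_1E/2)u_t+\rho.$$

Thus $u_t+2\rho/(c_1E)$ grows by a factor of at least $1+c_1E/2$ per step. It stays below $CE$, so this segment has length at most $C\Lambda/E$.

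At every other time $t\ge t_0+3/E$, we have $b_0^2u_t^2\ge c_2E^2/2$, so $\delta$ increases by at least $cE^2$. There are at most $C/E$ such times. This bounds $t_*$.

Finally, suppose $(\delta_0)_-\ge E/3$. Then (17) gives $W_t\ge E^2/10$ on $[t_0,t_*]$. The increments of $\delta$ are $O(E^2)$, so some $t\in[t_0,t_*)$ has $|\delta_t|\le E/4$. At that time $u_t\ge cE$. □

### B.3 Reaching the Scale of the Shell

**Lemma 6.** *There is a time $t_1\in[t_*+1/E,\;t_*+C\Lambda/E]$ such that $S_{t_1}\le C\varepsilon$, $\delta_{t_1}\asymp E$, and*

$$m_t:=\frac{\delta_tu_t}{\rho}\in[1/2,C]\qquad(t_1\le t<T).$$

*Proof.* For $t\ge t_*$ we have $\delta_t\ge c_1E\ge cu_t$, so (15) again gives (16). Hence

$$u_t\le C\varepsilon e^{-c_1E(t-t_*)/2}+C\rho/E.$$

For $t-t_*=O(\Lambda/E)$, this yields

$$S_t\le C\varepsilon+C\varepsilon^2/E+C\rho^2\Lambda/E^3\le C\varepsilon,$$

and therefore $t<T$ and $\delta_t\asymp E$. It also yields $u_t\le C\rho/E$ from the time $t'=t_*+\lceil2\Lambda/(c_1E)\rceil$ onward. In particular, $m_{t'}\le C$.

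Let $t\ge t'$. We have $\delta_{t+1}/\delta_t\le1+CE^2/\delta_t$. Choose $M$ so that this is at most $1+\delta_t/4$ whenever $\delta_t\ge ME$. For such $t$, (16) gives

$$m_{t+1}\le(1-\delta_t/4)m_t+4\delta_t\le\max(m_t,16).$$

If $\delta_t<ME$, then $u_{t+1}\le C\rho/E$ gives $m_{t+1}\le CM$ directly. So $m_t\le C$ for all $t\ge t'$.

It follows that $\delta_tu_t+u_t^2\le C\rho$, and (15) gives $u_{t+1}\ge(1-\delta_t)u_t+\rho$. Since $\delta_{t+1}\ge\delta_t$,

$$1-m_{t+1}\le(1-\delta_t)(1-m_t).$$

As $c_1E\le\delta_t\le1$, we get $m_t\ge1/2$ from the time $t_1=t'+\lceil1/(c_1E)\rceil$ onward. □

### B.4 Proof of Theorem 1

We now fix $\kappa$. Then $t_0$ is a constant and $t_1\le C\Lambda/E$.

*Part (b).* For $t\ge t_1$, Lemma 6 and (15) give

$$\delta_{t+1}-\delta_t\asymp u_t^2\asymp\rho^2/\delta_t^2=O(\rho),\qquad S_t\le C\delta_t. \tag{18}$$

Thus $\delta_{t+1}^3-\delta_t^3\asymp\rho^2$. Since $\delta_{t_1}\asymp E$ and $\rho^2t_1\le CE^3$, this proves (5).

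Multiply (12) by $\delta_{t+1}/\rho$, and use $\delta_{t+1}/\delta_t=1+O(\rho^2/\delta_t^3)$. The result is

$$m_{t+1}-2=(1-\delta_t)(m_t-2)+O\big(\delta_t(\omega_t+\rho^2/\delta_t^4)\big).$$

Choose the constant $c$ in $\Psi_t$ with $c\le c_1/2$ and $e^{-2c}\ge q$. Then

$$|m_{t+1}-2|\le(1-\delta_t)|m_t-2|+C\delta_t\Psi_t. \tag{19}$$

We prove $|m_t-2|\le C_*\Psi_t$ by induction, for a large constant $C_*$. It holds at $t_1$ because $\Psi_{t_1}\ge1$. For a large constant $M'$, the condition $\delta_t\ge M'\sqrt\rho$ implies

$$(\delta_t/\delta_{t+1})^4\ge1-C\rho^2/\delta_t^3\ge1-\delta_t/2 .$$

In that case $\Psi_{t+1}\ge(1-\delta_t/2)\Psi_t$, and (19) closes the induction if $C_*\ge2C$. If $\delta_t<M'\sqrt\rho$, then $\Psi_{t+1}\ge(2M')^{-4}$, and the boundedness of $m_{t+1}$ suffices.

Since $R_t+\rho=2\rho/\delta_t$ and $R_t\ge\rho/\delta_t$, (11) now gives

$$\|y_t-R_tv_t\|\le\frac\rho{\delta_t}|m_t-2|+Cu_t^2+r_t\alpha_t\le CR_t\Psi_t .$$

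*The exit time.* From (5) and $\delta_t\le1$ we get $T\le C\rho^{-2}$. Leaving $\Gamma_1$ requires $S_T\ge c$, while (5) and (18) give $S_T\le C\varepsilon+C(\rho^2T)^{1/3}$. Hence $T\ge c\rho^{-2}$.

*Part (a).* Alternation and alignment follow from Lemma 2, Lemma 4 and (11).

For the lower bound in (4), note that $\|y_{t+1}\|\asymp u_t$ and $u_{t_1}\asymp\rho/E$. So the peak is at least $c(\|y_0\|+\rho/E)$. If $(\delta_0)_-\ge E/3$, Lemma 5 supplies the remaining term. If $0<(\delta_0)_-<E/3$, then $\|y_0\|+\rho/E\ge E/9$ already dominates it up to a constant.

For the upper bound, suppose first that $\delta_0\ge E/2$. Then $t_*=t_0$, and $u_t\le C(\|y_0\|+\rho)$ up to that time. Afterward (16) gives $u_t\le C(\|y_0\|+\rho/E)$. Otherwise $E\le2\varepsilon$, so $\varepsilon\le8(\|y_0\|+(\delta_0)_-+\rho/E)$, and Lemma 4 applies.

*Part (c).* Equation (13) is an Euler scheme for $\gamma$ with steps $u_t^2$ and total length $S_t\le C$. The discrete Grönwall inequality gives

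$$\|x_t-\gamma(S_t)\|\le C\sum_{j<t}\omega_ju_j^2\le C\varepsilon(S_t+\varepsilon). \tag{20}$$

This estimate also keeps $\gamma$ in a small neighborhood of $\Gamma_1$, where $\delta$ is $C^2$ and $b\asymp1$.

Put $\varphi=\delta\circ\gamma$. Then $\varphi'=b(\gamma)^2\asymp1$, so

$$|\Theta(S)-\Theta(S')|\asymp|\varphi(S)^3-\varphi(S')^3|\asymp|S-S'|\big(\varphi(S)^2+\varphi(S')^2\big). \tag{21}$$

Define $S'$ by $\Theta(S')=\rho^2t$. By (20), it suffices to prove $|S_t-S'|\le C\varepsilon$.

For $t\le t_1$, we have $S_t\le C\varepsilon$ and $\rho^2t\le C\rho E\le C\varepsilon E^2$. Taking $S=0$ in (21) gives $S'(\delta_0^2+S'^2)\le C\varepsilon E^2$. Since $E\le\varepsilon+|\delta_0|$, this forces $S'\le C\varepsilon$.

For $j\ge t_1$, (18) and (20) give $\varphi=\delta_j(1+O(\varepsilon))$ on $[S_j,S_{j+1}]$. Hence

$$\Theta(S_{j+1})-\Theta(S_j)=\tfrac14\rho^2m_j^2(1+O(\varepsilon))=\rho^2\big(1+O(\varepsilon+\Psi_j)\big).$$

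The third term of $\Psi_j$ is $O(\varepsilon)$. Its first two terms sum over $j$ to $O(1/E)$, because (18) gives $\rho^2/\delta_j^4\asymp1/\delta_j-1/\delta_{j+1}$. Also $\Theta(S_{t_1})+\rho^2t_1\le C\varepsilon E^2$. For $t\ge t_1$ we conclude that

$$|\Theta(S_t)-\rho^2t|\le C\big(\varepsilon E^2+\varepsilon\rho^2t+\rho^2/E\big)\le C\varepsilon\delta_t^2 .$$

Since $\varphi(S_t)\asymp\delta_t$, (21) gives $|S_t-S'|\le C\varepsilon$. □

## C The Onset Profile

### C.1 Proof of Theorem 2

Here $b=b(x_0)$ and $E\le2\varepsilon_0$. The functions $\bar u(t)=hA(ht)/b$ and $\bar\delta(t)=hD(ht)$ solve

$$\dot{\bar u}=2\rho-\bar\delta\bar u,\qquad\dot{\bar\delta}=b^2\bar u^2,\qquad\bar u(0)=\alpha_0,\quad\bar\delta(0)=\delta_0 .$$

We have $\bar u>0$. Put $Q^2=\bar\delta^2+b^2\bar u^2$. Then $(Q^2)'=4b^2\rho\bar u$, so $Q$ increases, and Cauchy–Schwarz gives $\int_0^tb\bar u\le\sqrt{2tQ(t)}$. Hence the solution is global and

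$$Q(t)\le C\big(E+(\rho^2t)^{1/3}\big). \tag{22}$$

*Defects.* Interpolate $u_t$ and $\delta_t$ linearly, and define $f,g$ by

$$\dot u=2\rho-\delta u+f,\qquad\dot\delta=b^2u^2+g .$$

Put $\ell_j=u_j+\rho/E$. For $j<t_1$, the quantities $|\delta_j|$, $\ell_j$ and $|b_j-b|$ are $O(E)$, and the increments of $u$ and $\delta$ are $O(E\ell_j)$. Lemma 3 then gives

$$|f|+|g|\le C(E^2+Eq^j)\ell_j\qquad\text{on }[j,j+1]. \tag{23}$$

For $j\ge t_1$, we have $u_j\asymp\rho/\delta_j$ and $|u_{j+1}-u_j|\le C\rho$. Also $\omega_j+|b_j-b|\le C\delta_j$, by (18) and $q^{t_1}\le q^{1/E}\le CE$. Lemma 3 now gives

$$|f|\le C\delta\rho,\qquad|g|\le C\delta u^2. \tag{24}$$

*A stability identity.* Let $\Delta=u-\bar u$, $\zeta=\delta-\bar\delta$ and $V=(\zeta^2+2b^2\Delta^2)^{1/2}$. Then

$$\dot\zeta=b^2(u+\bar u)\Delta+g,\qquad\dot\Delta=-\tfrac12(\delta+\bar\delta)\Delta-\tfrac12(u+\bar u)\zeta+f .$$

The cross terms cancel exactly, leaving

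$$\tfrac12(V^2)'=-b^2(\delta+\bar\delta)\Delta^2+2b^2\Delta f+\zeta g. \tag{25}$$

*The initial interval.* We find a time $t_2\in[t_1,T)$ such that

$$\bar\delta(t_2)\ge0,\qquad V\le C\Lambda^2E^2\ \text{ on }[0,t_2]. \tag{26}$$

Suppose first that $\Lambda^2E\le c_3$, for a small constant $c_3\le1$. By (25),

$$\dot V\le(\delta_-+V/2)V+C(|f|+|g|)\qquad\text{almost everywhere.}$$

Whenever $\delta_j<0$, we have $|\delta_j|\le2E$, and (12) gives

$$\ell_{j+1}\ge\big(1+|\delta_j|-C(E^2+Eq^j)\big)\ell_j .$$

After time $t_0$ these steps form an initial segment. Take logarithms and sum, using $E^2t_1\le C$ and $\ell_j\le CE$. This gives

$$\exp\int_j^{t_1}\delta_-\le\frac{CE}{\ell_j}\qquad(t_0\le j\le t_1).$$

The bound extends to $j<t_0$, since there $\ell_j\asymp\ell_{t_0}$.

We have $V(0)\le CE\ell_0$. As long as $t\le t_1$ and $\int_0^tV\le1$, Grönwall's inequality and (23) give

$$V(t)\le CE^2+CE\sum_{j<t_1}(E^2+Eq^j)\le C\Lambda E^2 .$$

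Then $\int_0^tV\le C\Lambda^2E<1$, so the estimate continues to time $t_1$. Moreover, $\bar\delta(t_1)\ge c_1E-C\Lambda E^2\ge0$. Thus (26) holds with $t_2=t_1$.

Suppose next that $\Lambda^2E>c_3$. Take $t_2=\lceil C_2E^3/\rho^2\rceil$ with $C_2$ large. Then $t_2\ge t_1$, and $t_2<T$ for small $\varepsilon_0$. Appendix B and (22) give $V\le CE\le C\Lambda^2E^2/c_3$ on $[0,t_2]$. If $\bar\delta(t_2)$ were negative, we would have $\bar u(t)\ge2\rho t$ on this interval. That would give $\bar\delta(t_2)\ge-E+\frac43b^2\rho^2t_2^3>0$, a contradiction. So (26) holds in this case too.

*Later times.* After $t_2$ we have $\bar\delta\ge0$. Apply Young's inequality in (25), and then use (24) and (18):

$$(V^2)'\le C\delta\rho^2+CV\delta u^2\le C(\delta^3+V\delta)\dot\delta .$$

For $V_*=\max_{[t_2,t]}V$, integration gives $V_*^2\le V(t_2)^2+C\delta_t^4+CV_*\delta_t^2$. Hence $V_*\le C(V(t_2)+\delta_t^2)$. Together with (26) and $|u_t-\alpha_t|\le CE^2$, this proves (9). □

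### C.2 Proof of Corollary 1

Here $E\asymp h\asymp\sqrt\rho$ and $\Lambda=O(1)$. By (25) with $f=g=0$, replacing the initial value $A(0)=O(h)$ by $0$ changes the solution of (8) by $O(h)$ at all times. For the solution from $(0,\beta)$, we have $A'\le1$ and so $A(s)\le s$. On bounded intervals of $ht$, Theorem 2 gives

$$\alpha_t=\frac hbA(ht)+O(\rho),\qquad\delta_t=hD(ht)+O(\rho). \tag{27}$$

There $\alpha_t\le C\rho(t+1)$, so (11) gives $\|z_t\|=O(\rho)$. Letting $\rho\to0$ in (5) and (6) shows that $D(s)\asymp s^{1/3}$ and $AD\to1$ as $s\to\infty$. In particular, $A\to0$ and $A_*$ is attained.

(i) On bounded intervals of $ht$,

$$L(w_t)=\tfrac12\lambda_1(x_t)\alpha_t^2+O(\rho^{3/2})=\frac{2\rho}{\eta b}A(ht)^2+O(\rho^{3/2}).$$

For $ht\ge s_0$ with $s_0$ large, Theorem 1(b) gives $L(w_t)\le C\rho s_0^{-2/3}$. The maximum is therefore attained on a bounded interval, which proves the formula.

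Since $D'=A^2\ge A^2A'$, we have $D\ge\beta+A^3/3$. Thus $A'\le1-\beta A-A^4/3$, and $A\le a$. Conversely, $A\le s$ and $D\le\beta+s^3/3$ give $A(a)\ge a-\beta a^2/2-a^5/15\ge a/2$.

(ii) The limit follows from (2) and (27). Put $J(s)=\exp\int_0^sD$. By (8),

$$\big((AD-1)J\big)'=A^3J,\qquad(D^{-4}J)'=(D^{-3}-4A^2D^{-5})J .$$

The ratio of the right sides tends to $1$, and $D^{-4}J\to\infty$. L'Hôpital's rule gives $AD-1\sim D^{-4}$.

(iii) The definition of $X$ gives $\delta(X(\rho^2t))^3=\delta_0^3+12b^2\rho^2t\,(1+o(1))$ when $\rho^2t\to0$. Combine this with (7).

(iv) The same formula gives $\delta(X(\rho^2t))/h\to3^{1/3}$, whereas $\delta_t/h\to D(1)\le1/3$. The claim follows because $\delta$ is Lipschitz. □

## D Admissibility of Gradient Descent Iterates

*Proof of Theorem 3.* Let $U$ be a ball of small radius $\nu$ about $x_*$. Call $\{\alpha>0,\ r\le1\}$ the cone.

*Orbits in the cone.* Start GD in the cone, within distance $O(\nu)$ of $x_*$. Then (1) holds with $\rho=0$ and $0<\varepsilon=O(\nu)$, so Lemmas 2 and 4 apply. By (15), $S_t\le C\varepsilon$ up to the first $t\ge t_0$ with $\delta_t>\varepsilon$. Afterward (16) gives $u_{t+1}\le(1-\varepsilon/2)u_t$, which adds at most $C\varepsilon$ to $S_t$.

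The orbit therefore stays within $O(\nu)$ of $x_*$ forever, with $\alpha_t>0$ and $r_t\le K$. For small $\nu$, all its iterates have the properties claimed in the theorem.

*Orbits outside the cone.* Near $x_*$, the nonprincipal normal multipliers satisfy $|1-\eta\lambda_i|\le1-4\theta$. Outside the cone, $\|y\|\le\sqrt2\|z\|$, so Lemma 1 gives $\|z^+\|\le q\|z\|$. Until the orbit enters the cone,

$$\|y_t\|\le\sqrt2\,q^t\|y_0\|, \tag{28}$$

and $x_t-x_0=O(\nu^2)$. Any entry thus occurs within $O(\nu)$ of $x_*$. Let $Z\subset U$ be the relatively closed set on which (28) holds for all $t$. It remains to show that $Z$ is null.

*The exceptional set.* Choose a $C^3$ chart $(\xi,\sigma,\psi)$ centered at $x_*$ in which $\Gamma=\{\sigma=0,\psi=0\}$. We take its differential at $x_*$ to be the orthogonal splitting into tangent, principal and remaining normal directions. In this chart the GD map has derivative $\operatorname{diag}(I,-1,J_*)$ at the origin, with $\|J_*\|\le q$.

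The map fixes $\Gamma$ pointwise, so $\partial_\xi(\sigma^+,\psi^+)=O(|\sigma|+\|\psi\|)$. By (28), this is $O(\nu q^t)$ on the segment joining the time-$t$ points of two orbits from $Z$. Their differences therefore satisfy

$$|\Delta\sigma_{t+1}+\Delta\sigma_t|+\|\Delta\psi_{t+1}-J_*\Delta\psi_t\|\le C\nu\big(|\Delta\sigma_t|+\|\Delta\psi_t\|+q^t\|\Delta\xi_t\|\big),$$

$$\|\Delta\xi_{t+1}-\Delta\xi_t\|\le C\nu\big(|\Delta\sigma_t|+\|\Delta\psi_t\|+\|\Delta\xi_t\|\big).$$

Take $\nu$ so small that $q+3C\nu<1-3C\nu$, and suppose the two initial points differ only in $\sigma$. By induction,

$$|\Delta\sigma_t|\ge\max\big(\|\Delta\psi_t\|,\,q^t\|\Delta\xi_t\|\big),\qquad|\Delta\sigma_t|\ge(1-3C\nu)^t|\Delta\sigma_0| .$$

But (28) gives $|\Delta\sigma_t|=O(q^t)$, so $\Delta\sigma_0=0$. Each line in the $\sigma$ direction meets $Z$ at most once, and Fubini's theorem shows that $Z$ is null. □
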